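\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Pf}{\mathbb{P}_f}

\title{The LP Bound for Rolling Stock Rotation with\\ Predictive Maintenance Can Miss $d(d-2)$ Vehicles\\ per Location with $d$ Health States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rolling stock rotation problem with predictive maintenance (RSRP-PdM) can be bounded from below by the linear programming (LP) relaxation of a flow problem in a state-expanded event-graph.
In this article, we ask how many reserve vehicles must be added before an integral solution attains this bound.
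We construct instances with normally distributed health states and monotone degradation in which an LP solution using $d$ states is arbitrarily cheap, while every schedule with fewer than $d(d-2)$ reserve vehicles per location is arbitrarily expensive. The graph models these instances exactly, so refining it does not help.
If waiting causes no wear and the trips preserve an order of the states, this number is best possible for LP solutions that are integral on the starting, deadhead, and maintenance arcs, and $d(d-1)$ vehicles per location suffice for all LP solutions.
A reserve quadratic in $d$ can also be necessary under linear wear.
Finally, for fixed $d\geq4$, it is NP-hard to distinguish instances that can avoid failures without a reserve from those that need $\lfloor d/4\rfloor^2$ reserve vehicles to do so.
Our examples have at least exponentially many trips in $d$, which we show to be unavoidable.
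\end{abstract}

\section{Introduction}
Predictive maintenance ties the costs of a trip to the condition of the vehicle that operates it. A planning model must therefore keep track of where the vehicles are and of how worn they are.
Prause and Bornd\"orfer~\cite{PB} do this for the rolling stock rotation problem with predictive maintenance (RSRP-PdM) by discretizing the health states and solving a flow problem in a state-expanded event-graph (SEEG).
The LP relaxation of this flow problem serves as their lower bound. On six instances derived from real timetables, it is within four percent of the best schedules found, and imposing integrality hardly improves it.

Two errors separate this bound from the optimum. The first comes from rounding the health states, and it vanishes as the discretization is refined. The second arises because the LP may operate a trip with fractions of vehicles in different states. Refinement does not remove this error.
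A natural unit for it is the vehicle: an operator who keeps a reserve can substitute another vehicle whenever the one requested by the LP is not at hand. We determine how large this reserve has to be in the worst case.

\subsection{Related Work}
The SEEG and its LP bound were introduced in~\cite{PBGT} for health states with one parameter and extended to several parameters in~\cite{PB}. The latter article estimates the discretization error and proves that the underlying path cover problem is NP-hard on general graphs. It examines the integrality gap only by experiments.
For the complexity of scheduling fixed intervals on several machine types that never change, we refer to~\cite{KLPS}.

Additive gaps have been studied extensively for bin packing, which corresponds to linear wear and trips that do not overlap in time. There, the gap is at most logarithmic in the number of item sizes~\cite{HR}. A connection to the discrepancy of permutations was found in~\cite{EPR}. Together with~\cite{NNN}, it gives lower bounds for roundings that stay in the support of an LP solution. Our lower bounds hold for all integral solutions.

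Next, we consider the rounding problems closest to ours. Intervals can always be colored such that the loads of any two colors differ by at most one at every point~\cite{AHLMS}. We need prescribed lists and unequal target loads, a form of multicolor linear discrepancy~\cite{DS}.
In the chairman assignment and carpool problems, one of $d$ persons is chosen each day according to given weights. The accumulated error can be kept below one if the weights are known in advance~\cite{T}. For deterministic online algorithms in the carpool problem, it is linear in $d$~\cite{AANRSW}, and the optimal bound is $(d-1)/2$~\cite{CNPTW}.
These results concern the error of a single person. The reserve is instead governed by the sum of the largest overloads of all colors, in a timetable that is known in advance.

Several of our tools are known. The upper bounds combine bit-by-bit rounding~\cite{LSV}, the choice of signs at individual bits~\cite{Do}, and the pairing and blocking arguments for permutations, see~\cite[Section~2.3]{BN}.
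Encoding an online adversary in an offline instance by trees or nested intervals appears in~\cite{BJMSS,CN}. The sum-of-squares argument in Section~\ref{subsec:complexity} is adapted from~\cite{AANRSW}.

\subsection{Contribution}
Suppose that waiting causes no wear, and consider an LP solution that uses $d$ states.
Our main result, Theorem~\ref{thm:main}, shows that $d(d-2)$ reserve vehicles per location can be necessary to come anywhere near its costs. The instances have one parameter, satisfy the Lipschitz and alignment assumptions of~\cite{PB}, and allow maintenance. The reserve may be as good as new, so it can replace vehicles in any state.

Theorem~\ref{thm:upper} shows that $d(d-2)$ is exact if the trips preserve a linear order of the states and the LP solution is integral on the starting, deadhead, and maintenance arcs. Without the second condition, $d(d-1)$ vehicles per location suffice. Without both, and hence for any number of parameters, $2d(d-1)$ suffice.

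We also give instances with linear wear that need $d^2/8-O(d)$ reserve vehicles (Theorem~\ref{thm:linear}). Finally, unless $\mathrm{P}=\mathrm{NP}$, every polynomial-time lower bound on the size of a failure-free fleet has a worst-case error of order at least $d^2$, already at a single location (Theorem~\ref{thm:hard}).
These are worst-case results. The examples are necessarily very large (Theorem~\ref{thm:log}) and do not contradict the experiments in~\cite{PB}.

\subsection{Outline}
Section~\ref{sec:problem} recalls the model and defines the reserve. In Section~\ref{sec:rounding}, we round LP solutions. In Section~\ref{sec:forcing}, we construct families of intervals on which every rounding has a large error. Section~\ref{sec:lower} turns them into timetables, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:problem}
We follow~\cite{PB}. The health of a vehicle is a random variable whose distribution is described by a parameter $\theta\in\Theta$, which we call the \emph{state} of the vehicle.
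There are $S$ locations and $N$ trips with fixed departure and arrival times and locations. A trip that requires several vehicles is replaced by parallel trips.
Trip $t$ changes the state to $\Delta_t(\theta)$ and costs a fixed amount plus $c_F\Pf(\Delta_t(\theta))$, where $\Pf$ is the failure probability.
Between trips, a vehicle can wait, deadhead, or undergo maintenance, which costs $c_M$ and resets its state.
The task is to operate all trips at minimum costs such that each location has equally many vehicles at the beginning and at the end.
\emph{Throughout, we assume that waiting does not change the state}, which is one of the options in~\cite{PB}. Remark~\ref{rem:waiting} shows why this is needed.

Let $\D\subseteq\Theta$ be finite, and let $\lfloor\cdot\rfloor_\D:\Theta\to\D$ be a rounding function that fixes the points of $\D$. The SEEG has a node $(l,k,\theta)$ for each location $l$, each event time $k$ at $l$ including $0$ and $\infty$, and each $\theta\in\D$. It also has maintenance nodes and artificial start and end nodes. We merge the artificial nodes of location $l$ into one node $o_l$ and distinguish three kinds of arcs.
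\begin{itemize}
\item The \emph{timeline} $(l,\theta)$ is the path of waiting arcs from $(l,0,\theta)$ to $(l,\infty,\theta)$, followed by the arc to $o_l$. These \emph{timeline arcs} have no costs.
\item Trip $t$ has a set $A(t)$ of \emph{trip arcs}, one for each $\theta\in\D$. This arc leads from the departure event in state $\theta$ to the arrival event in state $\rho_t(\theta)=\lfloor\Delta_t(\theta)\rfloor_\D$. Its failure costs are $c_F\Pf(\rho_t(\theta))$.
\item All other arcs are called \emph{optional}. These are the deadhead arcs, the maintenance arcs, and one starting arc for each vehicle, which leads from $o_l$ to the first node of a timeline at $l$.
\end{itemize}
The approximate problem (AP) of~\cite{PB} asks for an integral circulation $x\geq0$ of minimum costs $c(x)$ with $x(A(t))=1$ for all trips and $x_a\leq1$ on the starting arcs. We denote its LP relaxation by (LP).

\begin{definition}
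A solution of (LP) \emph{uses} the state $\theta$ if positive flow passes through a node with this state. The SEEG is \emph{ordered} if $\D$ has a linear order in which all $\rho_t$ are nondecreasing. A \emph{reserve vehicle} is an additional vehicle whose starting arc has no costs. All of its operations are charged as usual.
\end{definition}

A degradation function $\Delta$ is \emph{aligned} in the sense of~\cite{PB} if $\Pf(\theta)\leq\Pf(\varphi)$ implies $\Pf(\Delta(\theta))\leq\Pf(\Delta(\varphi))$.

\begin{remark}
\label{rem:monotone}
We call an instance \emph{monotone} if $\Theta=[0,1]$, $\Pf$ is strictly increasing, and all degradation functions are aligned, i.e., nondecreasing. The rounding function of~\cite{PB} then rounds down to the next point of $\D$, where $0,1\in\D$. Hence, the SEEG is ordered.
If a vehicle keeps its operations but starts in a lower state, none of its later states or costs increase, either in RSRP-PdM or in the SEEG. Reserve vehicles may therefore be assumed to be \emph{new}, i.e., to start in state $0$.
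\end{remark}

\section{Rounding the Relaxation}
\label{sec:rounding}
In this section, we fix a solution $x$ of (LP) that uses a set $U$ of $d\geq2$ states. We put $\nu=d-1$ if the SEEG is ordered and $\nu=2(d-1)$ otherwise.

\subsection{Rounding the Trip Arcs}
An \emph{assignment} is a vector $z\geq0$ on the trip arcs that satisfies $z(A(t))=1$ for all $t$ and vanishes wherever $x$ does. The restriction $z^*$ of $x$ is an assignment.
For a timeline arc $a$, let $T_a(z)$ be the net amount that $z$ brings into the timeline of $a$ at the nodes up to and including the tail of $a$. This is a linear function with coefficients in $\{0,\pm1\}$.

\begin{lemma}
\label{lem:halving}
Let $z$ be an assignment with entries in $2^{-j}\Z$, where $j\geq1$. Then there is a vector $\chi$ with entries in $\{0,\pm1\}$ such that both $z\pm2^{-j}\chi$ are assignments with entries in $2^{-j+1}\Z$, and $|T_a(\chi)|\leq\nu$ for all timeline arcs $a$.
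\end{lemma}
\begin{proof}
Fix a linear order of $\D$, in the ordered case the given one. Each trip has an even number of arcs on which $2^jz$ is odd, and we group these into pairs. A pair with tail states $\alpha<\beta$ will receive a sign $s$, and $\chi$ is $s$ on its first arc and $-s$ on its second. Elsewhere, $\chi$ is zero. The first claim then holds for any choice of signs.

We keep a list $(l,\alpha,\beta)$ for each location $l$ and all distinct $\alpha,\beta\in U$. Consider a pair with tail states $\alpha<\beta$ of a trip $t$ from $l$ to $l'$. It gets an entry of value $-s$ at the departure time in the list $(l,\alpha,\beta)$. If $\rho_t(\alpha)\neq\rho_t(\beta)$, it also gets an entry of value $s$ at the arrival time in the list $(l',\rho_t(\alpha),\rho_t(\beta))$. Otherwise, its two arrivals cancel.

Sort each list chronologically, and join its first entry to its second, its third to its fourth, and so on. Also join the two entries of each pair that has two. The resulting graph is a union of two matchings and thus bipartite. Give the two sides the values $1$ and $-1$. This defines the signs consistently, and every initial segment of a list sums to $0$ or $\pm1$.

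If $a$ lies on the timeline $(l,\alpha)$, then $T_a(\chi)$ is obtained by adding an initial segment of each list $(l,\alpha,\beta)$ and subtracting one of each list $(l,\beta,\alpha)$. These are $2(d-1)$ lists. In the ordered case, a list is empty unless its first state is the smaller one, which leaves $d-1$ lists.
\end{proof}

The exact constant depends on the strict inequality in the next lemma.

\begin{lemma}
\label{lem:strict}
There is an integral assignment $z$ with $c(z)\leq c(z^*)$ and $T_a(z)>T_a(z^*)-\nu$ for all timeline arcs $a$.
\end{lemma}
\begin{proof}
Let $a_1,\dots,a_\ell$ be the timeline arcs. There are finitely many integral assignments, so for some $p\geq1$ none of them has costs in $(c(z^*),\,c(z^*)+2^{1-p}\|c\|_1]$.
Choose $J\geq p+\ell$ and an assignment $z^J$ with entries in $2^{-J}\Z$ and $\|z^J-z^*\|_1<2^{-p-\ell}$. For $j=J,\dots,1$, use Lemma~\ref{lem:halving} to set $z^{j-1}=z^j\pm2^{-j}\chi^j$.
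If $j\leq p$, choose the sign such that the costs do not increase. If $j=p+i$ with $1\leq i\leq\ell$, choose it such that $T_{a_i}$ does not decrease. The other signs are arbitrary.

The assignment $z=z^0$ is integral. Since $\|z^p-z^*\|_\infty\leq2^{1-p}$ and $c(z)\leq c(z^p)$, the choice of $p$ gives $c(z)\leq c(z^*)$. Moreover,
\[
T_{a_i}(z)-T_{a_i}(z^*)>-2^{-p-\ell}-\nu\,(1-2^{-p-i})\geq-\nu.\qedhere
\]
\end{proof}

\subsection{Completing the Rotations}
\begin{theorem}
\label{thm:upper}
Suppose that waiting causes no wear, and let $x$ be a solution of (LP) that uses $d\geq2$ states. Add $\nu$ reserve vehicles for each location and each used state. Then (AP) has a solution with costs at most $c(x)$ that uses no further states. If $x$ is integral on the optional arcs, $\nu-1$ vehicles suffice in place of $\nu$. For rational data, the solution can be found in polynomial time.

Thus, the reserve per location is at most $2d(d-1)$ in general, $d(d-1)$ for an ordered SEEG, and $d(d-2)$ if in addition $x$ is integral on the optional arcs.
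\end{theorem}
\begin{proof}
Delete the trip arcs. Put $y_a=x_a$ on the optional arcs and $y_a=x_a-T_a(z^*)$ on the timeline arcs. Then $y$ satisfies flow conservation at all nodes except the $o_l$. Its excess at $o_l$ is the number of trips departing from $l$ minus the number arriving there. This integer does not depend on the assignment.
By the integrality of network flows, there is an integral $y'$ with the same excesses, $\lfloor y\rfloor\leq y'\leq\lceil y\rceil$, and $c(y')\leq c(y)$.

Take $z$ from Lemma~\ref{lem:strict}. Let $x'$ be $z$ on the trip arcs, $y'$ on the optional arcs, and $y'_a+T_a(z)$ on each timeline arc $a$. This is an integral circulation with $c(x')\leq c(x)$. It vanishes at nodes with unused states and satisfies all constraints except possibly nonnegativity on the timeline arcs.
There, $x'_a>x_a-1-\nu$, and hence $x'_a\geq-\nu$. Sending $\nu$ reserve vehicles along each timeline of a used state restores nonnegativity at no costs.

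If $x$ is integral on the optional arcs, conservation along the timelines shows that $y$ is integral. Then $y'=y$, so $x'_a>x_a-\nu$ and $x'_a\geq-(\nu-1)$. For rational data, $p$ and $J$ in Lemma~\ref{lem:strict} can be chosen polynomial in the encoding length, and all steps take polynomial time.
\end{proof}

For timetables of moderate size, a nearly linear reserve suffices.

\begin{theorem}
\label{thm:log}
Theorem~\ref{thm:upper} remains true with $\nu=7\lfloor\log_2(Nd)\rfloor$. In particular, a reserve of $\Omega(d^2)$ vehicles per location can be necessary only if $N\geq2^{\Omega(d)}$.
\end{theorem}
\begin{proof}
It suffices to prove Lemma~\ref{lem:strict} for this value of $\nu$. Start with $z^*$, and let $F$ be the set of arcs on which the current assignment is fractional. On each timeline, sort the ends of these arcs chronologically and form consecutive blocks of eight, leaving at most seven ends over. There are at most $|F|/4$ blocks.
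Move to a cheapest vertex of the polytope of assignments that have the same values outside $F$ and the same net inflow on each block. This changes each $T_a$ by less than $7$.

Suppose the vertex has $f$ fractional entries. They belong to at most $f/2$ trips, and their columns in the trip and block equations are linearly independent. Hence $f\leq f/2+|F|/4$, i.e., $f\leq|F|/2$. Initially $|F|\leq Nd$, and $|F|=1$ is impossible. So the assignment is integral after at most $\lfloor\log_2(Nd)\rfloor$ repetitions.
\end{proof}

\section{Forcing the Rounding Error}
\label{sec:forcing}
The proof of Theorem~\ref{thm:upper} treats each pair of states separately and adds up the errors. We now show that they can really be made to add up. Let $[d]=\{1,\dots,d\}$ be a set of colors, and let $e_1,\dots,e_d$ be the unit vectors.

\begin{definition}
A \emph{pattern} is a finite family of closed intervals in $(0,1)$. Each interval $i$ has a nonempty \emph{list} $A_i\subseteq[d]$ and a \emph{target} $y_i\in\R^d_{\geq0}$ whose coordinates sum to one. The end points of the intervals divide $(0,1)$ into open \emph{slots}. A \emph{coloring} selects a color $\gamma(i)\in A_i$ for each interval. For a time $\tau$ in a slot, the \emph{target load} and the \emph{error} are
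\[
Y(\tau)=\sum_{i\ni\tau}y_i\qquad\text{and}\qquad E(\tau)=\sum_{i\ni\tau}(e_{\gamma(i)}-y_i).
\]
\end{definition}
The coordinates of an error sum to zero, and the error in the first slot is $0$.

\subsection{Two Colors}
Let $d\geq2$, $g=d^2$, and $\lambda=2-2/g$. For colors $a<b$, the pattern $\Gamma_{ab}$ consists of $2g^2$ intervals with list $\{a,b\}$ and target $\frac1ge_a+(1-\frac1g)e_b$. They are numbered $1,\dots,2g^2$ and begin in this order. After all have begun, they end one after another, sorted by the residues of their numbers modulo $g$.

\begin{lemma}
\label{lem:two}
Every coloring of $\Gamma_{ab}$ has two errors $\varepsilon(e_a-e_b)$ and $\varepsilon'(e_a-e_b)$ with $\varepsilon'-\varepsilon\geq\lambda$.
\end{lemma}
\begin{proof}
All errors have the form $\varepsilon(e_a-e_b)$. An interval contributes $1-1/g$ to $\varepsilon$ if it has color $a$, and $-1/g$ otherwise.
If some residue class has no interval of color $a$, then $\varepsilon$ rises by $2$ while the $2g$ intervals of this class end.

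Otherwise, select an interval of color $a$ from each class. Just before interval $i$ begins, we have $\varepsilon\equiv-(i-1)/g\pmod 1$. The selected intervals therefore begin at $g$ distinct values of $\varepsilon$ in $\frac1g\Z$. The largest of them exceeds the smallest by at least $1-1/g$, and it is followed by a further rise of $1-1/g$.
\end{proof}

\subsection{Nesting the Patterns}
For a pattern $\Gamma$, let $\Gamma^0$ be the empty pattern. We obtain $\Gamma^{h+1}$ from $\Gamma^h$ by inserting into each slot a copy of $\Gamma$, scaled such that $(0,1)$ is mapped onto the slot.
Given a coloring of $\Gamma^H$, let $K_h$ be the set of errors of its restriction to $\Gamma^h$. Each inserted copy leaves a part of its slot uncovered, so
\[
\{0\}=K_0\subseteq K_1\subseteq\dots\subseteq K_H.
\]

Now, let $\Gamma$ consist of scaled copies of all $\Gamma_{ab}$, placed one after another. We put $H=15d^{16}$ and $\J_d=\Gamma^H$. No point lies in more than $2g^2H$ intervals of $\J_d$. Lemma~\ref{lem:two} gives the following property.
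\begin{itemize}
\item[(P)] For $h<H$, $v\in K_h$, and $a<b$, the set $K_{h+1}$ contains two points of the line $v+\R(e_a-e_b)$ whose $a$-th coordinates differ by at least $\lambda$.
\end{itemize}
The coloring decides where these two points lie relative to $v$, so (P) does not yield progress in a prescribed direction. We instead apply it to maximizers of objectives that are constant along the line. Let $\pi_j(v)=v_1+\dots+v_j$.

\begin{lemma}
\label{lem:faces}
Consider a coloring of $\J_d$ whose errors lie in $[-d^2,d^2]^d$. Then there is a set $K\subseteq K_H$ with the following property. For all $1\leq i<j\leq d$, there are two maximizers $p,q$ of $\pi_j$ over $K$ with
\[
\pi_i(q)-\pi_i(p)\geq\lambda\, i\,(j-i).
\]
\end{lemma}
\begin{proof}
For $1\leq a\leq i<b\leq j\leq d$, put $t=db+a$ and
\[
\phi_{i,t}(v)=t\,\pi_i(v)-\sum_{s\leq i}s\,v_s+d\sum_{s>i}s\,v_s.
\]
Both $v_a$ and $v_b$ have the coefficient $db$. Hence, the pair $(\pi_j,\phi_{i,t})$ is constant in direction $e_a-e_b$. We regard it as a lexicographic objective.

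There are at most $d^4$ such objectives. On $K_H$, their components lie in $\frac1g\Z$ and satisfy $|\pi_j|\leq d^3$ and $|\phi_{i,t}|\leq2d^5$. So each objective takes at most $(2d^5+1)(4d^7+1)\leq15d^{12}$ values. Its maximum over $K_h$ is nondecreasing in $h$. By the choice of $H$, there is an $h<H$ such that every objective has the same maximum over $K_h$ and $K_{h+1}$. Put $K=K_{h+1}$.

Fix $i<j$. For each $t=db+a$ as above, apply (P) to a maximizer of $(\pi_j,\phi_{i,t})$ over $K_h$. This gives two maximizers $p_t,q_t$ over $K$ with
\[
\pi_i(q_t)-\pi_i(p_t)\geq\lambda.
\]
Let $t<t'$ be two such numbers. Since $q_t$ and $p_{t'}$ both maximize $\pi_j$, we have $\phi_{i,t}(q_t)\geq\phi_{i,t}(p_{t'})$ and $\phi_{i,t'}(p_{t'})\geq\phi_{i,t'}(q_t)$. Adding these inequalities and dividing by $t'-t$ yields
\[
\pi_i(p_{t'})\geq\pi_i(q_t).
\]
The $i(j-i)$ numbers $t$ are distinct. The claim follows by taking $p=p_t$ for the smallest and $q=q_t$ for the largest of them.
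\end{proof}

\begin{theorem}
\label{thm:pattern}
Every coloring of $\J_d$ satisfies
\begin{align}
\sum_{s=1}^d\max_\tau E_s(\tau)&\geq\lambda\binom d2,\label{eq:sum}\\
\max_{\tau,\tau'}\|E(\tau)-E(\tau')\|_1&\geq2\lambda\lfloor d^2/4\rfloor.\label{eq:diam}
\end{align}
\end{theorem}
\begin{proof}
If some error lies outside $[-d^2,d^2]^d$, its positive coordinates sum to more than $d^2$. As $0$ is also an error, both claims follow.

Otherwise, take $K$ from Lemma~\ref{lem:faces}, and let $\mu_j$ be the maximum of $\pi_j$ over $K$. For $s\geq2$, the points $p,q$ belonging to $(i,j)=(s-1,s)$ give
\[
\max_\tau E_s(\tau)\geq\pi_s(p)-\pi_{s-1}(p)\geq\mu_s-\mu_{s-1}+\lambda(s-1).
\]
Adding these inequalities to $\max_\tau E_1(\tau)\geq\mu_1$ and using $\mu_d=0$ proves~\eqref{eq:sum}.
For~\eqref{eq:diam}, take $(i,j)=(\lfloor d/2\rfloor,d)$. The coordinates of $q-p$ sum to zero, so $\|q-p\|_1\geq2\pi_i(q-p)\geq2\lambda\lfloor d^2/4\rfloor$.
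\end{proof}

\section{Bounding the Reserve from Below}
\label{sec:lower}
Health states differ from colors in that they can change, and a good vehicle can replace a worn one. However, wear cannot be reversed for free. By repeating a pattern often enough, we obtain a period in which the states behave like colors.

\subsection{Non-Linear Degradation}
\label{subsec:nonlinear}
Let $\theta_s=(s-1)/d$ for $s=1,\dots,d+1$, and let $\D=\{\theta_1,\dots,\theta_{d+1}\}$. For $d=k^i$, this is the grid $\D_i$ of~\cite{PB}.
A vehicle in state $\theta\in[0,1]$ has health $\mathcal N(1-\theta,\sigma^2)$ and fails if its health is negative. Thus, $\Pf(\theta)=\Phi((\theta-1)/\sigma)$, where $\Phi$ is the standard normal distribution function. This function is strictly increasing with $\Pf(1)=1/2$.

For $A\subseteq[d]$, let $\Delta_A$ be the piecewise linear interpolation of
\[
\Delta_A(\theta_s)=\begin{cases}\theta_s&\text{if }s\in A\cup\{d+1\},\\ \theta_{s+1}&\text{otherwise.}\end{cases}
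\]
Its slopes are $0$, $1$, or $2$, so it is aligned and $2$-Lipschitz. It also satisfies $\theta\leq\Delta_A(\theta)\leq\theta+1/d$.

Let $\J$ be a pattern in which no point lies in more than $M$ intervals. Its \emph{timetable} at a location consists of the following round trips. Each interval $i$ is a trip with degradation function $\Delta_{A_i}$. For each slot with target load $Y$ and each color $s$, there are $M-\lceil Y_s\rceil$ \emph{filler trips} with degradation function $\Delta_{\{s\}}$. All filler trips of a slot run simultaneously inside it.
These trips are repeated in $P$ consecutive \emph{periods} of length one.

Consider a solution in which all vehicles start new and maintenance resets to $0$. We call a period \emph{quiet} if no maintenance service ends in it, and each of its trips leaves the state of its vehicle unchanged and below $1$. Deadheading causes no wear in our instances.

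\begin{lemma}
\label{lem:quiet}
For each quiet period and each location, there is a coloring of $\J$ such that the number of vehicles operating the corresponding trips is at least
\[
dM+\sum_{s=1}^d\max_\tau\big(E_s(\tau)+Y_s(\tau)-\lceil Y_s(\tau)\rceil\big).
\]
\end{lemma}
\begin{proof}
All states lie in $\D$, and each vehicle has the same state on all of its trips in the period. A trip with degradation function $\Delta_A$ is operated in a state $\theta_s$ with $s\in A$. This defines a coloring. While the filler trips of a slot run, $Y_s+E_s+M-\lceil Y_s\rceil$ vehicles in state $\theta_s$ are under way. Vehicles in different states are distinct, so we may choose the slot separately for each $s$ and add.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $d\geq3$, $S\geq1$, and $c_F,c_M,\varepsilon,C>0$. There is a monotone instance of RSRP-PdM with normally distributed health states, $2$-Lipschitz degradation functions, and $S$ locations, each with a workshop and $m$ new vehicles, where $m$ is polynomial in $d$, such that:
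\begin{enumerate}
\item All reachable states lie in $\D=\{0,\frac1d,\dots,1\}$, so the SEEG is exact for $\D$ and all of its refinements.
\item (LP) has a solution with costs at most $\varepsilon$ that uses only the $d$ states below $1$ and is integral on the optional arcs.
\item Every solution of RSRP-PdM with fewer than $S\,(m+d(d-2))$ vehicles costs more than $C$, regardless of the initial locations and states of these vehicles.
\end{enumerate}
\end{theorem}
\begin{proof}
Give each location the timetable of $\J_d$ with $M=2g^2H$, and put $m=dM$. Deadheading between distinct locations takes one unit of time. Only failures and maintenance incur costs. Let $m^*=S(m+d(d-2))$, and choose
\[
P>\frac{C}{c_M}+\frac{2C}{c_F}+d\Big(m^*+\frac{C}{c_M}\Big).
\]
This determines $N$. Then choose $\sigma>0$ so small that $c_FN\Phi(-1/(d\sigma))\leq\varepsilon$. The first claim holds by construction.

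For the second claim, suppose first that $M$ vehicles start in each of the states $\theta_1,\dots,\theta_d$ at each location. Operate the fraction $y_{i,s}$ of each trip $i$ in state $\theta_s$, and operate each filler trip in the state of its color. No state changes. At any time, the amount in state $\theta_s$ that is under way is at most $Y_s+M-\lceil Y_s\rceil\leq M$. Hence, the flow on the timeline arcs is nonnegative.
Decompose this flow into paths, and let each path perform the same operations starting from state $0$. By Remark~\ref{rem:monotone}, no state exceeds $\theta_d$, so the costs are at most $c_FN\Pf(\theta_d)\leq\varepsilon$. All starting arcs carry one unit, and all other optional arcs carry none.

For the third claim, consider a solution with fewer than $m^*$ vehicles and costs at most $C$. By Remark~\ref{rem:monotone}, we may assume that all vehicles start new. There are at most $C/c_M$ maintenance services, and at most $2C/c_F$ trips end in state $1$. A vehicle changes its state at most $d$ times before it is maintained again. So at most $d(m^*+C/c_M)$ trips change a state.
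By the choice of $P$, some period is quiet. No vehicle operates trips at two locations in this period. Since $\lceil Y_s\rceil-Y_s\leq1-1/g$, Lemma~\ref{lem:quiet} and~\eqref{eq:sum} show that each location is served by at least
\[
m+\lambda\binom d2-d\Big(1-\frac1g\Big)=m+d(d-2)\Big(1-\frac1{d^2}\Big)>m+d(d-2)-1
\]
vehicles. Hence, there are at least $m^*$ vehicles, a contradiction.
\end{proof}

If the reserve has to be paid for, we obtain the additive integrality gap up to lower-order terms.

\begin{corollary}
Consider monotone instances without wear during waiting, in which arbitrarily many new vehicles are available at each location at costs $c_V>0$ each. The optimal values of (AP) and (LP) differ by at most $c_VS\,|\D|(|\D|-1)$. For every uniform grid with $|\D|\geq4$, every $S$, and every $\varepsilon>0$, there is such an instance in which they differ by at least $c_VS\,(|\D|-1)(|\D|-3)-\varepsilon$.
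\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and Remark~\ref{rem:monotone}. For the lower bound, apply Theorem~\ref{thm:main} with $d=|\D|-1$ and $C=c_VS(m+d(d-2))$. The value of (AP) is then at least $C$, and that of (LP) is at most $c_VSm+\varepsilon$.
\end{proof}

\begin{remark}
\label{rem:waiting}
If waiting causes wear, no reserve need suffice. Take the instance above with $S=1$ and remove the workshop. Prepend $m$ simultaneous trips of duration two without wear, and let waiting arcs of duration at least two lead to state $1$. The LP solution remains cheap. But at most $m$ vehicles enter the first period in a state below $1$, so the same proof shows that the value of (AP) exceeds $C$ for every reserve.
\end{remark}

\subsection{Linear Degradation}
Next, we consider the distance-based variant mentioned in~\cite{PB}. Each trip has an integral mileage $w_t$, and no vehicle may exceed a limit $Q$. The SEEG has the states $0,\dots,Q+1$ and the transitions $\rho_t(\theta)=\min\{\theta+w_t,Q+1\}$, so it is ordered. A solution is \emph{admissible} if it does not use the state $Q+1$.

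\begin{theorem}
\label{thm:linear}
For every $u\geq2$, there is a distance-based instance with one location, new vehicles, no maintenance, and limit $Q=O(u^2)$ with the following properties. (LP) has an admissible solution that uses $d=2u+2$ states and is integral on the optional arcs. Every admissible integral solution needs at least $u^2/2-3u-1=d^2/8-O(d)$ reserve vehicles.
\end{theorem}
\begin{proof}
By~\cite{ET}, there are distinct integers $\alpha_1,\dots,\alpha_u\in[1,Z]$ with $Z=O(u^2)$ such that $\alpha_s+\alpha_{s'}=\alpha_a+\alpha_b$ implies $\{s,s'\}=\{a,b\}$. Put $W=10Z$ and $Q=17W$.

We repeat $\J_u$ in $8u^2Q+1$ periods, without filler trips. An interval $i$ with list $\{a,b\}$ becomes a \emph{main trip} of mileage $6W-\alpha_a-\alpha_b$, and we write $y'_i=e_a+e_b-y_i$. Let $F(\tau)$ be the sum of $y_i$ over the main trips that have departed by time $\tau$. Let $G(\tau)$ be the sum of $y'_i$ over those that have arrived. We add two more kinds of trips for each color $s$.
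\begin{itemize}
\item \emph{Opening trips} have mileage $4W+\alpha_s$. They all depart before the first period, and $\lceil F_s(\tau)\rceil$ of them have arrived by time $\tau$.
\item \emph{Closing trips} have mileage $7W+\alpha_s$. They all arrive after the last period, and $\lfloor G_s(\tau)\rfloor$ of them have departed by time $\tau$.
\end{itemize}
The targets of each $\Gamma_{ab}$ sum to an integral vector. Hence, there are equally many trips of the three kinds, say $m$. The fleet consists of $m$ vehicles.

In (LP), all vehicles start with an opening trip. The fraction $y_{i,s}$ of main trip $i$ is operated from state $4W+\alpha_s$, and the closing trips of color $s$ are operated from state $10W-\alpha_s$. The amounts waiting in these states are
\[
f_s=\lceil F_s\rceil-F_s\in[0,1)\qquad\text{and}\qquad f'_s=G_s-\lfloor G_s\rfloor\in[0,1).
\]
So this solution is feasible, and its only other states are $0$ and $Q$. All flow ends in state $Q$, which shows that the total mileage of the trips is $mQ$.

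Now, consider an admissible integral solution with $m+R$ vehicles. We may assume that they are new and that $R\leq u^2$. Call a vehicle \emph{full} if its mileage is $Q$. The unused mileage totals $RQ$, so at most $RQ$ vehicles are not full. Each vehicle operates at most four trips, as all mileages exceed $4W$. Hence, there is a period in which all departures and arrivals belong to full vehicles. We restrict $\tau$ to the slots of this period.

Suppose a full vehicle operates $n_1$ opening, $n_2$ main, and $n_3$ closing trips. The terms $\alpha_s$ contribute at most $8Z<W$ in absolute value, so $4n_1+6n_2+7n_3=17$. This forces $n_1=n_2=n_3=1$. The opening trip comes first and the closing trip last. By the choice of the $\alpha_s$, their colors are the two colors in the list of the main trip. We color each main trip of the period with the color of the preceding opening trip.

Let $I_s(\tau)$ count the full vehicles waiting between an opening trip of color $s$ and their main trip. Let $O_s(\tau)$ count those waiting between their main trip and a closing trip of color $s$. The number of trips under way is $m-\sum_s(f_s+f'_s)$, so
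\[
\|I(\tau)\|_1+\|O(\tau)\|_1\leq R+2u.
\]
When main trip $i$ departs, $f-I$ changes by $e_{\gamma(i)}-y_i$. When it arrives, $O-f'$ changes by $y_i-e_{\gamma(i)}$. Nothing changes at other times. Thus, the error $E$ differs from $f-I+O-f'$ by a constant vector, and~\eqref{eq:diam} gives
\[
2\Big(2-\frac2{u^2}\Big)\Big\lfloor\frac{u^2}4\Big\rfloor\leq2(R+2u)+2u.
\]
It follows that $R\geq u^2/2-3u-1$.
\end{proof}

In particular, the reserve can be $\Omega(Q)$. If the trips do not overlap in time, this variant is bin packing, where $O(\log Q)$ vehicles suffice~\cite{HR}.

\subsection{Complexity of Improving the Bound}
\label{subsec:complexity}
Consider instances with one location, new vehicles, no maintenance, and degradation functions of the form $\Delta_A$ from Section~\ref{subsec:nonlinear}. We call a solution \emph{failure-free} if it does not use the state $1$. The least number of vehicles for which (LP) has a failure-free solution is a lower bound on the required fleet. By Theorem~\ref{thm:upper}, it errs by at most $d(d-2)$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time bound improves this guarantee by more than a constant factor.

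\begin{theorem}
\label{thm:hard}
Let $d\geq4$ be fixed. For the instances just described, it is NP-hard to distinguish whether the given fleet admits a failure-free solution or whether every failure-free solution needs at least $\lfloor d/4\rfloor^2$ reserve vehicles.
\end{theorem}
\begin{proof}
It is NP-complete to decide whether a partial $3$-coloring of the edges of a cubic bipartite graph extends to a proper $3$-coloring of all edges~\cite{F}. Take such a graph with $r$ vertices on each side. Place its vertices at distinct points of $(0,1)$, with one side before the other.

For each three-element set $B\subseteq[d]$, identify the three colors with $B$ and define a pattern $\Gamma_B$ as follows. Each edge is the interval between its two vertices. Its list is its prescribed color if it has one, and $B$ otherwise. Its target is $\frac13\sum_{s\in B}e_s$. At each vertex, three intervals begin or three end. Hence, all target loads are integral, and a coloring has only zero errors if and only if it is a proper extension.

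Let $\Gamma$ consist of all $\Gamma_B$, one after another. Take the timetable of $\Gamma^{d^4}$ with $M=3rd^4$, a fleet of $dM$ vehicles, and $P=d(dM+d^2)+1$ periods. For fixed $d$, its size is polynomial in $r$.

If an extension exists, use it in every copy of every $\Gamma_B$. Then at most $M$ trips of color $s$, including filler trips, run at any time. So $M$ vehicles can operate all of them, and their states never exceed $\theta_s$.

Now, suppose that no extension exists, and that there is a failure-free solution with $R<k^2$ reserve vehicles, where $k=\lfloor d/4\rfloor$. We may assume that they are new. At most $d(dM+R)$ trips change a state, so some period is quiet. Lemma~\ref{lem:quiet} gives a coloring with $\sum_s\max_\tau E_s(\tau)\leq R$. Every error $v$ is therefore an integral vector with $\|v\|_1\leq2R<2k^2$.

Such a vector has three equal coordinates. Otherwise, after sorting, we would have $v_{i+2k}-v_i\geq k$ for $i=1,\dots,2k$, and hence $\|v\|_1\geq2k^2$.
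Let $v\in K_h$ with $h<d^4$, and let $B$ index three equal coordinates. The copy of $\Gamma_B$ inserted into a slot with error $v$ has a nonzero error $w$. This vector is integral, is supported on $B$, and has coordinate sum zero. Thus, $v+w\in K_{h+1}$ and
\[
\|v+w\|_2^2=\|v\|_2^2+\|w\|_2^2\geq\|v\|_2^2+2.
\]
After $d^4$ steps, we obtain an error of squared norm at least $2d^4>4k^4$, a contradiction.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
In this article, we have measured the integrality gap of the state-expanded model for RSRP-PdM in reserve vehicles, assuming that waiting causes no wear. For LP solutions that use $d$ states, the worst case is $\Theta(d^2)$ vehicles per location. It is exactly $d(d-2)$ for ordered graphs and LP solutions that are integral on the optional arcs. Refining the discretization does not remove this gap. Linear wear does not change its order in terms of the used states, and neither does any other polynomial-time bound on the failure-free fleet unless $\mathrm{P}=\mathrm{NP}$.

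Three questions remain open. If the optional arcs may be fractional, the exact reserve for ordered graphs lies between $d(d-2)$ and $d(d-1)$. For graphs that are not ordered, our bounds differ by a factor of about two. For linear wear, the worst case as a function of the mileage limit lies between $\Omega(Q)$ and $O(Q^2)$.

\end{document}
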